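# The Approximability of Optimal Rank Based Adword Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank based adword auction sorts advertisers by weighted bids. Iyengar and Kumar (2006) proposed choosing the weights to maximize revenue or social surplus, and computed them from a history of bids. We determine how closely a polynomial time algorithm can approach the best weights.

For revenue on an arbitrary history with $n$ bidders and a fixed number of slots, the ratio $\mathcal O(n^2)$ is achievable and $n^{2-\varepsilon}$ is NP-hard. For one slot and independent valuations with finitely supported priors, $\mathcal O(n)$ is achievable, every constant ratio is NP-hard, and $n^{1-\varepsilon}$ is impossible under the Exponential Time Hypothesis. These lower bounds use bids of exponential range. When the bids in a history lie within a large fixed factor $R$, the best ratio for one slot is $\Theta(\log R)$ unless P = NP, with or without reserve prices.

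For social surplus on an arbitrary history with a fixed number $m\ge2$ of slots and non-separable click-through rates, every ratio below $1+H_{\lfloor m/2\rfloor}$ is NP-hard, where $H_k$ is the $k$-th harmonic number. The ratio $\lceil\log_2(m+1)\rceil$ is achievable, and for $m\le4$ the lower bound is attained exactly.

## 1 Introduction

Search engines sell the advertising slots on a result page by auction. In the standard format, each advertiser's bid per click is multiplied by a weight, and the slots are filled in decreasing order of the products. The vector of weights is called the rank vector. The format is easy to run, and suitable prices make it truthful for every rank vector. The auctioneer must still decide which vector to use.

Iyengar and Kumar (2006) show that the customary choices need not maximize revenue or surplus, and they propose optimizing the vector. They observe that this problem is not convex, and they apply a nonlinear solver to the average objective over sampled bids. They conclude that the optimal vector can be computed efficiently from the history of bids. We show that in the worst case this fails even approximately, and that very crude algorithms are essentially the best possible. Our results are as follows.

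(a) For revenue on an arbitrary history, tuning the weights of a single pair of bidders gives the ratio $2mn^2$. For every fixed $m$, the ratio $n^{2-\varepsilon}$ is NP-hard, even when all bidders have the same click-through rates. See §3.

(b) For revenue with one slot and independent, finitely supported priors, we achieve the ratio $56n$. Every constant ratio is NP-hard, and $n^{1-\varepsilon}$ is impossible under the Exponential Time Hypothesis (ETH). In this setting the unrestricted optimal auction of Myerson (1981) is easy to compute. See §4.

(c) For revenue with one slot and a history whose bids lie within a large fixed factor $R$, the best ratio is $\Theta(\log R)$ unless P = NP. This remains true when bidder-specific reserve prices are tuned as well. See §5.2.

(d) For surplus on an arbitrary history with fixed $m\ge2$ and non-separable rates, every ratio below $1+H_{\lfloor m/2\rfloor}$ is NP-hard, even if bids take only two values. Using a column of the click-through rate matrix as the rank vector matches this bound for $m\le4$, and up to a constant factor for all $m$. If the top ranked bidders may be shuffled, the threshold is exactly $H_m$ for every fixed $m\ge 2$. See §5.3.

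These are worst case statements. The histories we construct are strongly correlated, the priors in (b) are irregular, and the bids in (a) and (b) have exponential range, although polynomial bit length. The results do not conflict with the good performance reported by Iyengar and Kumar on a small instance with gamma priors.

We review earlier work in §1.1 and set up the problem in §2. The results are proved in §§3–5, and §6 lists what remains open.

### 1.1 Previous Literature

Truthful prices for rank based rules were given by Aggarwal et al. (2006) and by Iyengar and Kumar (2006). Lahaie and Pennock (2007) and Thompson and Leyton-Brown (2013) tune families of ranking rules with a few parameters. Cavallo and Wilkens (2014) study equilibria with non-separable rates.

The closest work is that of Golrezaei et al. (2021), who fit bidder weights to data in a one slot auction with reserves. They show that exact optimization is NP-hard and give an iterative heuristic. We know of no earlier superconstant lower bound on the approximation ratio for choosing weights, for either objective. Tuning reserves alone is much easier. It is APX-hard, but one can obtain half of the optimum (Roughgarden and Wang, 2016), and even a $0.684$ fraction (Derakhshan et al., 2019). Huchette et al. (2020) show, under ETH, that fitting a linear reserve price model exactly is hard.

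Our proofs use several known devices. Encoding independent sets with geometrically spaced values is familiar from item pricing; see Chalermsook et al. (2013). The ball growing argument in §4 follows Awerbuch (1985). The sampler in §5.1 combines the way Feige (1998) assigns labels to positions with the use of many scales in the unique coverage lower bounds of Demaine et al. (2008) and Guruswami and Lee (2016). It is close to the last of these, and we prove the form that we need.

**Notation**

We write $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j\le k}1/j$. Bid vectors and rank vectors are in boldface. Let $\varphi(z)=z\,\mathbf 1(z\le1)$. For nonnegative numbers $z_s$, summing a geometric series gives
$$z_{s+1}\ge2z_s\ \text{ for all } s\quad\Longrightarrow\quad\sum_s\varphi(z_s)\le2. \tag{1}$$

## 2 Rank Based Auction Model

There are $n\ge2$ bidders and $m\le n$ slots. The click-through rates of bidder $i$ satisfy $c_{i1}\ge\dots\ge c_{im}>c_{i,m+1}=0$. Put $\Delta_{ik}=c_{ik}-c_{i,k+1}$.

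Given a positive rank vector $\mathbf w$ and bids $\mathbf b$, the *score* of bidder $i$ is $w_ib_i$. Let $(k)$ denote the bidder with the $k$-th highest score, with ties broken by index. Let $\gamma_k$ be her score, and put $\gamma_{n+1}=0$. Slot $k$ goes to bidder $(k)$. Under the truthful prices (Iyengar and Kumar, 2006, Lemma 5), the expected surplus and revenue are
$$S(\mathbf w)=\mathbb E\sum_{j=1}^m c_{(j),j}\,b_{(j)},\qquad \Pi(\mathbf w)=\mathbb E\sum_{j=1}^m\sum_{k=j}^m\Delta_{(j),k}\frac{\gamma_{k+1}}{w_{(j)}}. \tag{2}$$
With one slot and unit rates, the winner pays $\gamma_2/w_{(1)}$, which is at most her bid.

The distribution of $\mathbf b$ is given in one of two ways.

1. A *history* is a list of positive bid vectors, possibly with repetitions. The expectation is the average over the list.
2. *Independent priors* are given by listing, for each bidder, finitely many nonnegative values and their probabilities.

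All data are rationals written in binary. An algorithm *achieves ratio $A$* if it runs in deterministic polynomial time and returns a rule whose objective is at least $1/A$ times the supremum over the rules under consideration.

A *constraint system* consists of a simple graph with edge set $E$, a label set $\Sigma$, and a set of allowed label pairs for each edge. Let $\mathrm{opt}$ be the largest number of edges that one labeling of the vertices satisfies. We use three published results.

**Fact A** (Zuckerman, 2007). *For every $\varepsilon>0$, it is NP-hard to approximate the maximum independent set of a $p$-vertex graph within $p^{1-\varepsilon}$.*

**Fact B** (Label Cover; Arora et al., 1998; Raz, 1998; in the regular form of Feige, 1998). *For every $\rho>0$, it is NP-hard to distinguish $\mathrm{opt}=|E|$ from $\mathrm{opt}\le\rho|E|$ for systems of the following kind. The graph is bipartite with sides $U,V$, and is regular on each side. The degrees are at least $1/\rho$. The degrees and $|\Sigma|$ are bounded by a function of $\rho$. Each edge $(u,x)\in U\times V$ allows exactly the pairs $(\pi_{ux}(\ell),\ell)$ for a given map $\pi_{ux}:\Sigma\to\Sigma$.*

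**Fact C** (Dinur and Manurangsi, 2018). *Under ETH, no polynomial time algorithm distinguishes $\mathrm{opt}=|E|$ from $\mathrm{opt}\le2^{(\log k)^{2/3}}|E|/k$ for systems on the complete graph with $k$ vertices.*

## 3 Revenue maximization from a history

We first show what can be obtained from one pair of bidders.

**Lemma 1.** *For revenue on a history, the ratio $2mn^2$ is achievable.*

**Proof:** For $i\ne l$, $k\le\min(m,n-1)$ and $\lambda>0$, define
$$P(i,l,k,\lambda)=\Delta_{ik}\,\mathbb E\big[\lambda b_l\,\mathbf 1(\lambda b_l\le b_i)\big].$$
By (2), $\Pi(\mathbf w)\le\sum_{i,l,k}P(i,l,k,w_l/w_i)\le mn^2\max P$. The maximum is attained with $\lambda=b_i/b_l$ for some listed bid vector, so it can be found by enumeration.

For a maximizer, set $w_i=1$ and $w_l=\lambda/2$. Give $k-1$ other bidders weights so large that they always precede $i$ and $l$. Give the rest weights so small that they always follow. Whenever $\lambda b_l\le b_i$, bidder $i$ has rank $k$ and pays at least $\Delta_{ik}\lambda b_l/2$. The revenue is therefore at least $\frac12\max P$. ∎

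For the lower bound, let $G$ be a graph on $[p]$, $p\ge2$, with independence number $\alpha$. Each vertex has two bidders, a *buyer* and a *setter*. Setters bid very little, and their role is to set prices. Put
$$T=p^2,\qquad W_x=T^{-(T+1)x}\quad(x\in[p]).$$
The history contains one bid vector for each $(x,y,t)\in[p]\times[p]\times[T]$:

| Bidder | Bid |
|---|---|
| buyer $x$ | $1$ |
| setter $y$ | $W_x$ |
| each setter $y'$ adjacent to $y$ | $T^tW_x$ |
| each buyer $x'<x$ adjacent to $x$ | $T^tW_x/W_{x'}$ |
| everyone else | $T^{t-T}W_p$ |

Every bid except that of buyer $x$ is at most $1/T$.

**Lemma 2.** *Consider one slot with unit rates, and sum the revenue over these $T^2$ bid vectors.*

(a) *Some rank vector earns at least $T\alpha^2/2$.*

(b) *From any rank vector one can compute a number $g$ and an independent set of size at least $\sqrt g$ such that the vector earns at most $T(g+3)$.*

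**Proof:** (a) Let $I$ be a maximum independent set. Give each buyer $x\in I$ weight $2W_x$, each setter in $I$ weight $1$, and everyone else weight $W_p$. Consider a vector $(x,y,t)$ with $x,y\in I$. Buyer $x$ has score $2W_x$, setter $y$ has score $W_x$, and all other scores are at most $W_p$. Hence the revenue on this vector is $1/2$.

(b) Write $w_x$ for the weights of buyers and $w'_y$ for those of setters. For a pair $(x,y)$, let $\mu$ be the highest score on the vector $(x,y,1)$ among bidders other than buyer $x$ and setter $y$. On $(x,y,t)$, the highest score among these bidders is $T^{t-1}\mu$. Call the pair *good* if
$$w'_yW_x\le w_x<Tw'_yW_x\qquad\text{and}\qquad\mu\le w_x,$$
and let $g$ be the number of good pairs.

A good pair earns at most $T$ over its $T$ vectors. Now consider a pair that is not good. On a vector where buyer $x$ loses, the revenue is at most $1/T$. If she wins, then $w'_yW_x\le w_x$ and $\mu\le w_x$, so we must have $w'_yW_x\le w_x/T$. In either case the revenue on $(x,y,t)$ is at most
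$$1/T+\varphi(T^{t-1}\mu/w_x).$$
By (1), the pair earns at most $3$. The total is at most $Tg+3p^2=T(g+3)$.

Suppose that $(x,y)$ and $(x',y')$ are good and that $y,y'$ are adjacent. Then $Tw'_{y'}W_x\le w_x<Tw'_yW_x$, so $w'_{y'}<w'_y$. By symmetry $w'_y<w'_{y'}$, a contradiction. Thus the setters that occur in good pairs form an independent set.

Suppose next that $(x,y)$ and $(x',y)$ are good and that $x'<x$ are adjacent. Then
$$Tw_{x'}W_x/W_{x'}\le w_x<Tw'_yW_x.$$
This gives $w_{x'}<w'_yW_{x'}$, although $(x',y)$ is good. Thus, for each $y$, the buyers that form good pairs with $y$ are independent. One of the independent sets just described has size at least $\sqrt g$. ∎

**Theorem 1.** *Fix $m\ge1$ and $\varepsilon>0$. For revenue on a history, the ratio $2mn^2$ is achievable. Unless P = NP, the ratio $n^{2-\varepsilon}$ is not, even when the rates do not depend on the bidder.*

**Proof:** Only the lower bound remains. We may assume $n=2p>m$. Use the history above with $c_{i1}=1$ and $c_{ij}=1/(mT)$ for $2\le j\le m$. If a bid vector yields revenue $z$ with one slot, then by (2) it yields between $z/2$ and $z+1/T$ with $m$ slots.

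By Lemma 2, an algorithm with ratio $A$ returns a vector with $g+4\ge\alpha^2/(4A)$. We obtain an independent set of size at least
$$\max(1,\sqrt g)\ge\sqrt{(g+4)/5}\ge\alpha/\sqrt{20A}.$$
For $A=(2p)^{2-\varepsilon}$ we have $\sqrt{20A}\le9p^{1-\varepsilon/2}$, and Fact A gives P = NP. ∎

## 4 Independent valuations

In this section there is one slot, with rates $c_i=c_{i1}$, and the bids are independent. The revenue $\Pi(\mathbf w)$ can be evaluated in polynomial time by summing over the top two bidders and their bids. The same holds if the weights are independent random variables with listed supports.

### 4.1 A linear ratio

Independence allows one price setter to serve all the other bidders at once.

**Lemma 3.** *For revenue with one slot and independent priors, the ratio $56n$ is achievable.*

**Proof:** Fix a bidder $j$ and a positive support point $\theta$ of $b_j$. For $i\ne j$, let $\Lambda_i$ be the set of ratios of a positive support point of $b_j$ to one of $b_i$. Define
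$$q_{i\lambda}=\Pr(\lambda b_i\ge\theta),\qquad a_{i\lambda}=c_i\,\mathbb E\big[(b_j/\lambda)\,\mathbf 1(\theta\le b_j\le\lambda b_i)\big].$$
Consider the linear program, with variables indexed by $i\ne j$ and $\lambda\in\Lambda_i$,
$$\max\sum a_{i\lambda}x_{i\lambda}\quad\text{s.t.}\quad\sum q_{i\lambda}x_{i\lambda}\le1,\qquad\sum_\lambda x_{i\lambda}\le1\ \ \forall i,\qquad x\ge0.$$
Let $L^*$ be its largest value over all $(j,\theta)$.

We claim that $\Pi(\mathbf w)\le7nL^*$ for every $\mathbf w$. After an arbitrarily small perturbation that preserves all rankings, positive scores never tie. Fix $j$ and scale so that $w_j=1$. Put $Q(z)=\sum_{i\ne j}\Pr(w_ib_i\ge z)$. Let $\theta_k$ be the least positive support point of $b_j$ with $Q(\theta_k)\le k$, if there is one.

If $k-1<Q(z)\le k$, the probability that no bidder other than $i$ and $j$ scores above $z$ is at most $e^{1-Q(z)}\le e^{2-k}$. Hence the revenue collected when $j$ is second is at most
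$$\sum_{k\ge1}e^{2-k}\sum_{i\ne j}a_{i,w_i},$$
where the $k$-th inner sum uses $\theta=\theta_k$.

Round each $w_i$ down to $\Lambda_i$, and drop $i$ if this is impossible, since then $a_{i,w_i}=0$. Rounding preserves $q$ and does not decrease $a$. Setting the corresponding variables to $1/k$ is feasible, so the $k$-th inner sum is at most $kL^*$. Since $\sum_k ke^{2-k}<7$, summing over $j$ proves the claim.

Now take $j,\theta,x$ attaining $L^*$, and set $w_j=1$. Independently, each $i\ne j$ picks $\lambda$ with probability $x_{i\lambda}/2$ and receives weight $(1+\xi)\lambda$. Here $\xi\in(0,1]$ is small enough to preserve every strict inequality $\lambda b_i<b_j$ between support points. A bidder who picks nothing receives a weight that keeps her score below $\theta$.

Suppose that $i$ picks $\lambda$ and that $\theta\le b_j\le\lambda b_i$. By independence and a union bound, with probability at least $1/2$ no third bidder has score at least $\theta$. In that case $i$ wins and pays at least $c_ib_j/(2\lambda)$. The expected revenue is thus at least $L^*/8$. Fixing the choices one at a time by conditional expectations makes the algorithm deterministic. ∎

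### 4.2 Encoding constraints in priors

We now build priors under which two bidders generate substantial revenue only when the ratio of their weights is close to one of a few prescribed values. These values encode a constraint system.

Take a bipartite system on $n$ vertices, and call its two sides buyers and setters. An *option* $\tau=(i,j,\ell,\ell')$ is an edge between buyer $i$ and setter $j$ together with an allowed label pair. Given integers $g(v,\ell)$, put $d_\tau=g(i,\ell)-g(j,\ell')$.

**Lemma 4.** *For an integer $r\ge1$, one can compute an integer $D$ and integers $g(v,\ell)\in[0,D]$ with the following properties.*

(a) *Distinct options on the same edge have distinct values $d_\tau$.*

(b) *For every $y\in\mathbb R^n$, at most $|E|^{1/r}(\mathrm{opt}+n)$ edges $(i,j)$ have an option with $d_\tau=\lceil y_i-y_j\rceil$.*

*Both $D$ and the running time are polynomial in the size of the system if $r$ is constant. The same holds if the degrees and $|\Sigma|$ are constant and $r=\mathcal O(\log|E|)$.*

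**Proof:** Take a simple cycle of length at most $2r+1$, with an option on each edge. The alternating sum of the $d_\tau$ around it equals
$$\sum_v\big(g(v,\ell_v^{\rm out})-g(v,\ell_v^{\rm in})\big),$$
where $\ell_v^{\rm out}$ and $\ell_v^{\rm in}$ are the labels that the two edges at $v$ give to $v$. This is a nonzero linear form in $g$ unless the two labels agree at every vertex.

List all these nonzero forms, together with the differences required by (a). Their number $F$ is polynomial in both stated cases. Choose the values $g(v,\ell)$ one at a time from $\{0,n,\dots,Fn\}$. Each form forbids at most one value of its last variable, so all the forms can be made nonzero. Take $D=Fn$.

To prove (b), consider the graph of edges that have such an option, each carrying that option. Around a simple cycle the numbers $y_i-y_j$ have alternating sum zero. The alternating sum of the $d_\tau$ is therefore less than $n$ in absolute value. It is a multiple of $n$, so it is zero. Consequently the labels agree at every vertex of every cycle of length at most $2r+1$.

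Pick a non-isolated root in this graph. Let $e_k$ count the edges with an endpoint at distance less than $k$ from the root. Since $e_1\ge1$ and $e_{r+1}\le|E|$, some $k\le r$ satisfies $e_{k+1}\le|E|^{1/r}e_k$. *Keep* these $e_k$ edges, and take a breadth first tree of the ball of radius $k$. Give each non-root vertex of the ball the label prescribed by its parent edge.

A kept non-tree edge closes a cycle of length at most $2r+1$ that contains the parent edges of both its endpoints. The labeling therefore satisfies it. Delete the ball, which removes $e_{k+1}$ edges, and repeat until no edge remains. At least a $|E|^{-1/r}$ fraction of the edges is kept, and at most $n$ kept edges are tree edges. This proves (b). ∎

Let $L\ge1$ be the number of options, and put
$$M=n^2,\quad N=LM,\quad C=N^2,\quad\delta=\frac1{2N},\quad\kappa=\frac{\delta}{N^2},\quad \pi_0=\kappa\delta M.$$
Assign the $N$ numbers $(2D+1)(s+2Ns^2)$, $s\in[N]$, to the pairs $(\tau,h)$ with $h\in[M]$, and denote them by $a_{\tau h}$. They form a Sidon set: a nonzero difference determines $s-s'$ and $s^2-s'^2$, and hence the ordered pair $(s,s')$.

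The priors are as follows. For every option $\tau$ at the bidder in question and every $h\in[M]$:

- a buyer bids $v=C^{a_{\tau h}+d_\tau}\ge1$ with probability $\kappa/v$;
- a setter bids $\zeta C^{a_{\tau h}}$ with probability $\delta$.

Here $\zeta$ is chosen so that the largest setter bid is $\pi_0$. With the remaining probability a bidder bids $0$. All rates equal $1$. When $D$ is polynomial, all these numbers have polynomial bit length.

**Lemma 5.** *If $\mathrm{opt}=|E|$, some rank vector has $\Pi(\mathbf w)\ge\pi_0|E|/8$. In all cases, every rank vector satisfies*
$$\Pi(\mathbf w)\le\pi_0\big(|E|^{1/r}(\mathrm{opt}+n)+4\big).$$

**Proof:** Let $(\ell_v)$ satisfy all edges. Give buyer $i$ weight $2C^{-g(i,\ell_i)}$ and setter $j$ weight $C^{-g(j,\ell_j)}/\zeta$. Fix an edge $(i,j)$, its option $\tau$ under this labeling, and $h\in[M]$.

With probability $\kappa\delta/v$, both endpoints make their $(\tau,h)$ bids. With probability at least $1-\delta N-\kappa N\ge1/4$, everyone else bids zero. The buyer then has twice the setter's score and pays $v/2$. These $|E|M$ events are disjoint, which proves the first claim.

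Now fix any $\mathbf w$. Outcomes in which a setter wins contribute at most $\pi_0$. Outcomes in which the top two bidders are buyers contribute at most
$$\sum_{i\ne l\text{ buyers}}\mathbb E[b_i]\Pr(b_l>0)\le(\kappa N)^2\le\pi_0.$$

In the remaining outcomes a buyer $i$ wins and a setter $j$ is second. Put $y_i=-\log_Cw_i$ and $y_j=-\log_C(\zeta w_j)$. For bids $v=C^{a+d}$ and $\zeta C^{a'}$, define
$$z=a+d-a'-(y_i-y_j).$$
The buyer can win only if $z\ge0$, and she then pays $vC^{-z}$. This pair of bids therefore contributes at most $\kappa\delta C^{-z}$. All pairs with $z\ge1$ together contribute at most $\kappa\delta N^2/C\le\pi_0$.

If $0\le z<1$, then $a-a'+d=\lceil y_i-y_j\rceil$. Since $a-a'$ is a multiple of $2D+1$ and $|d|\le D$, this equation determines both $a-a'$ and $d$. There are two cases.

- If $a\ne a'$, the Sidon property leaves at most one pair of bids for $(i,j)$. Over all $(i,j)$, these pairs contribute at most $n^2\kappa\delta=\pi_0$.
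- If $a=a'$, both bids belong to an option on the edge $(i,j)$ with $d_\tau=\lceil y_i-y_j\rceil$. This option is unique by Lemma 4(a), so the edge contributes at most $M\kappa\delta=\pi_0$.

Lemma 4(b) bounds the number of edges in the second case. ∎

**Theorem 2.** *For revenue with one slot and independent, finitely supported priors, the ratio $56n$ is achievable. Even with unit rates, no constant ratio is achievable unless P = NP, and for no $\varepsilon>0$ is $n^{1-\varepsilon}$ achievable unless ETH fails.*

**Proof:** The algorithm is Lemma 3.

For constant ratios, use Fact B with $r=\lceil\log_2|E|\rceil$. Here $2\le n\le2\rho|E|$. By Lemma 5, the best revenue is at least $\pi_0|E|/8$ in the satisfiable case and at most $10\rho\,\pi_0|E|$ in the other. The gap $1/(80\rho)$ can be made arbitrarily large.

For the last claim, take a system from Fact C. Make a buyer and a setter for each of its $k$ vertices, and copy the constraint on $\{i,j\}$ to both buyer–setter pairs. This preserves satisfiability. Given a labeling of the copies, let each original vertex use one of its two labels at random. In expectation this satisfies at least a quarter of the fraction of edges that was satisfied among the copies. In the unsatisfiable case, the new system therefore has $\mathrm{opt}\le k^{1+o(1)}$.

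We have $n=2k$ and $|E|=k(k-1)$. With $r=\lceil4/\varepsilon\rceil$, the gap in Lemma 5 is at least $k^{1-\varepsilon/2-o(1)}$, which exceeds $n^{1-\varepsilon}$ for large $k$. Systems with bounded $k$ are solved by enumeration. ∎

## 5 Bounded bids

We return to histories. Both lower bounds in this section use bids within a constant factor of each other, and both rest on the same sampler.

### 5.1 Sampling a set of bidders

Fix an integer $T\ge1$ and a rational $\eta\in(0,1/2]$. Take a system from Fact B with $\rho=4^{-T}/T$, and let $\Omega=V\times\Sigma$. Perform the following experiment.

1. Choose $s\in[T]$ and $u\in U$ uniformly, and put $K=2^s$.
2. Choose independent uniform neighbors $x_1,\dots,x_{2^T}$ of $u$.
3. Independently for each label, declare it *open* with probability $\eta$, and give it an independent uniform position in $[K]$.
4. Position $a\le K$ *selects* $(x_a,\ell)$ if the label $\pi_{ux_a}(\ell)$ is open or has position $a$.

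The *height* $h_\omega$ of $\omega\in\Omega$ is the largest value of $K/a$ over positions $a$ that select $\omega$. It is $0$ if there is no such position.

For fixed $T$ and $\eta$, the probabilities of the outcomes have a common denominator of polynomial magnitude. Any fixed number of independent copies of the experiment can therefore be listed as a history of polynomial length.

A *ray* is an upward closed, possibly empty, subset of $(0,\infty)$. Given a ray $J_\omega$ for each $\omega$, define
$$Y=\#\{\omega:h_\omega\in J_\omega\},\qquad Z=\#\{a\le K:K/a\in J_{(x_a,\ell)}\text{ for some }\ell\}.$$
Note that $Y\ge1$ implies $Z\ge1$.

**Lemma 6.**

(a) *If $\mathrm{opt}=|E|$, there are a set $I\subseteq\Omega$ and an event of probability $1-\eta$ on which exactly one element of $I$ has positive height. Given this event, that height lies in $[1,2)$ with probability $1/2$.*

(b) *If $\mathrm{opt}\le\rho|E|$, then for all rays $J_\omega$ and every integer $k\ge0$,*
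$$\Pr(Z\ge1,\ Y\le k)\le\frac{1+4\sqrt{(k+1)/\eta}}T.$$

**Proof:** (a) Let $I$ consist of the pairs $(x,\ell_x)$ of a satisfying labeling, and take the event that the label of $u$ is not open. The only position that selects an element of $I$ is then the position $a$ of that label. It satisfies $a>K/2$ with probability $1/2$.

(b) Rays are nested. For each $x$, choose a label $\ell_x$ with the largest ray, and call that ray $J_x$. Put $\sigma_a=\pi_{ux_a}(\ell_{x_a})$, and let $p_u$ be its distribution given $u$. Labeling each $u$ by a most likely value shows that $\mathbb E\max_\sigma p_u(\sigma)\le\rho$. Hence $\Pr(\sigma_a=\sigma_{a'})\le\rho$ for $a\ne a'$. The labels $\sigma_1,\dots,\sigma_K$ are thus distinct except with probability at most $4^T\rho=1/T$.

When they are distinct, the vertices $x_1,\dots,x_K$ are distinct too, and the labels are open independently. Each position counted by $Z$ whose label $\sigma_a$ is open contributes a different element to $Y$. Therefore
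$$\Pr(Z\ge1,\ Y\le k)\le1/T+\Pr(Z\ge1,\ B\le k),$$
where $B$ is obtained by retaining each position counted by $Z$ independently with probability $\eta$.

Condition on $u$ and $s$. Then $Z$ is a sum of independent indicators with mean
$$\mu_s=\sum_{a\le2^s}\Pr(2^s/a\in J_{x_1}\mid u),$$
and $B$ is such a sum with mean $\eta\mu_s$. At scale $s+1$, the terms $2a-1$ and $2a$ are each at least the term $a$ at scale $s$. Hence $\mu_{s+1}\ge2\mu_s$.

Put $A=(k+1)/\eta$. We have $\Pr(Z\ge1)\le\mu_s$ and
$$\Pr(B\le k)\le(k+1)\,\mathbb E\frac1{B+1}=(k+1)\int_0^1\mathbb Ez^B\,dz\le(k+1)\int_0^1e^{-\eta\mu_s(1-z)}dz\le\frac A{\mu_s}.$$
Use the first bound when $\mu_s\le\sqrt A$ and the second otherwise. The two geometric series sum to at most $4\sqrt A$. Averaging over $s$ and $u$ completes the proof. ∎

### 5.2 Revenue maximization

Here we also allow reserve prices $r_i$. Bidder $i$ is admitted if $b_i\ge r_i$. The admitted bidder $i$ with the highest score wins. Her price per click is the larger of $r_i$ and the next admitted score divided by $w_i$.

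**Theorem 3.** *Consider revenue with one slot on histories whose bids lie within a factor $R$ of each other, either with or without reserves. The ratio $8\log_2R+8$ is achievable. For every fixed $R\ge2^{500}$, the ratio $(\log_2R)/500$ is not achievable unless P = NP.*

**Proof:** *Upper bound.* For $j\in\{1,2\}$, let $M_j=\max_{i\ne j}c_ib_i$ and $c^*=\max_{i\ne j}c_i$. Set $w_i=c_i$ for $i\ne j$, and try $w_j=2^kc^*$ for each integer $k$ with $1/(2R)\le2^k<R$. There are at most $2\log_2R+2$ such $k$.

On each bid vector, one of these choices has $M_j/2\le w_jb_j<M_j$ and earns at least $M_j/2$. Since $M_1+M_2\ge\max_ic_ib_i$, the best candidate earns at least $\mathbb E\max_ic_ib_i/(8\log_2R+8)$. No rule earns more than $\mathbb E\max_ic_ib_i$.

*Lower bound.* Use the sampler with $\eta=1/2$ and $T=\lfloor(\log_2R)/4\rfloor$. Independently draw $t\in[T]$ with probability proportional to $2^{-t}$. There is one buyer, indexed by $0$, and one setter for each $\omega\in\Omega$. All rates are $1$. The bids are
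$$b_0=2^t,\qquad b_\omega=2^t4^{-T}\max(h_\omega,2^{s-T}).$$
They lie in $[8^{-T},2^T]$, and so within a factor $R$. Up to a fixed factor, the expected revenue equals the expectation of $2^{-t}$ times the revenue when $t$ is uniform. We use this normalization, and we divide scores by $2^t$ as well.

Suppose $\mathrm{opt}=|E|$. Use no reserves. Give weight $4^T/2$ to the setters in $I$ and weight $1$ to everyone else. By Lemma 6(a), with probability at least $1/4$ one setter has score in $[1/2,1)$ and all other setters have score at most $1/2$. The normalized revenue is at least $1/8$.

Suppose $\mathrm{opt}\le\rho|E|$. Fix any reserves and any weights, scaled so that $w_0=1$. For a given $t$, put
$$f_\omega(z)=4^{-T}w_\omega z\,\mathbf 1(2^t4^{-T}z\ge r_\omega).$$
This function is nondecreasing and satisfies $f_\omega(2z)\ge2f_\omega(z)$. The highest admitted setter score is $\max(A_s,X)$, where
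$$A_s=\max_\omega f_\omega(2^{s-T}),\qquad X=\max_\omega f_\omega(h_\omega)\le X_s:=\max_{a\le2^s,\ \ell}f_{(x_a,\ell)}(2^s/a).$$
A winning setter pays at most $2^{-T}$. A winning buyer pays $\max(2^{-t}r_0,A_s,X)$, which is then at most $1$. The normalized revenue is therefore at most
$$2^{-T}+\varphi(2^{-t}r_0)+\varphi(A_s)+\varphi(X_s)+\mathbf 1(X_s>1\ge X).$$

By (1), each of the three $\varphi$ terms has expectation at most $2/T$. For the first we average over $t$, and for the other two over $s$. With $J_\omega=\{z:f_\omega(z)>1\}$, the last event is $\{Z\ge1,Y=0\}$. By Lemma 6(b), its probability is at most $7/T$.

The total is at most $14/T$. The gap between the two cases is at least $T/112>(\log_2R)/500$. ∎

### 5.3 Social surplus maximization

If the rates are separable, the rank vector $w_i=c_{i1}$ maximizes surplus (Iyengar and Kumar, 2006, §3.4). For general rates, it is natural to try the other columns as well.

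We also consider a slightly larger family of rules. A *shuffled rule* $(\mathbf w,k)$ ranks by $\mathbf w$ and then places the top $k$ bidders in the top $k$ slots in uniformly random order. A bidder's expected click-through rate is nondecreasing in her bid, so such a rule can be priced truthfully in expectation.

**Lemma 7.** *For surplus on a history, the best of the vectors $w_i=c_{ik}$, $k\in[m]$, achieves ratio $\lceil\log_2(m+1)\rceil$, and ratio $5/2$ when $m=4$. Among shuffled rules, the ratio $H_m$ is achievable.*

**Proof:** We compare with the optimal matching. On a given bid vector, let $a_j$ be the surplus that it obtains from slot $j$.

Under $w_i=c_{ik}$, each of the top $k$ bidders generates at least her score. The optimal occupant of a slot $j\ge k$ has score at least $a_j$. The surplus is thus at least the sum of any $k$ or fewer of $a_k,\dots,a_m$. The blocks $\{k,\dots,2k-1\}$ for $k=1,2,4,\dots$ give the first bound. For $m=4$, column $1$ earns at least $a_1$ and column $2$ earns at least $\frac23(a_2+a_3+a_4)$. This gives the ratio $5/2$.

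For shuffled rules, take $w_i=\sum_{j\le k}c_{ij}$ and shuffle the top $k$. The expected surplus is at least the average of the top $k$ scores. The optimal occupant of slot $j\le k$ has score at least $ja_j$. If $S^*$ is the surplus of the best of these $m$ rules, then $A_k:=\sum_{j\le k}j\,\mathbb Ea_j\le kS^*$ for all $k$. Summation by parts gives
$$\sum_j\mathbb Ea_j=\sum_{k<m}\frac{A_k}{k(k+1)}+\frac{A_m}m\le H_mS^*.\qquad∎$$

**Theorem 4.** *Fix $m\ge2$ and assume P ≠ NP. For surplus on a history with general rates, no ratio below $1+H_{\lfloor m/2\rfloor}$ is achievable among rank vectors, and no ratio below $H_m$ is achievable among shuffled rules. Both statements hold when bids take only two values.*

*Hence the best achievable ratio among rank vectors is exactly $2$, $2$ and $5/2$ for $m=2,3,4$. Among shuffled rules it is exactly $H_m$.*

**Proof:** Let $\eta\le1/4$ be small, and choose $T$ so that the bound in Lemma 6(b) with $k=m$ is at most $\eta$. Let $\Omega'$ be the random set of elements of positive height. For any $I\subseteq\Omega$, take $J_\omega=(0,\infty)$ on $I$ and $J_\omega=\emptyset$ elsewhere. When $\mathrm{opt}\le\rho|E|$, the lemma gives
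$$\Pr\big(1\le|\Omega'\cap I|\le m\big)\le\eta\qquad\text{for every }I\subseteq\Omega. \tag{3}$$

For rank vectors let $(g,f)=(\lfloor m/2\rfloor,\lceil m/2\rceil)$. For shuffled rules let $(g,f)=(m,0)$. Draw independent copies $\Omega'_1,\dots,\Omega'_g$ of $\Omega'$. There are two kinds of bidders.

- For $k\in[g]$, *class $k$* has a bidder $(\omega,k)$ for each $\omega\in\Omega$. Her rate in slot $j$ is $\eta+\mathbf 1(j\le k)/k$. She bids $1$ if $\omega\in\Omega'_k$, and $\eta$ otherwise.
- There are $f$ *steady* bidders. They have rate $\eta+1/f$ in every slot and always bid $1$.

Call a bidder *high* when she bids $1$.

Suppose $\mathrm{opt}=|E|$, and take $I$ from Lemma 6(a). Give weight $2+1/k$ to $(\omega,k)$ for $\omega\in I$, weight $2$ to the steady bidders, and weight $1$ to everyone else. With probability at least $1-m\eta$, each slot $k\le g$ goes to a high bidder of class $k$, and the steady bidders fill the other slots. The surplus is at least
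$$(1-m\eta)\big(H_g+\mathbf 1(f>0)\big). \tag{4}$$

Suppose $\mathrm{opt}\le\rho|E|$, and fix any $\mathbf w$. The high bidders always appear in one fixed order, namely that of their weights, with ties broken by index. For each class $k$, consider the following $m$ *markers* in this order:

- the end of the order;
- each of the $f$ steady bidders;
- the first high bidder of each of the $g-1$ other classes, or the end of the order if that class has none.

Each marker is independent of $\Omega'_k$. Condition on a marker, and apply (3) to the set of $\omega$ for which $(\omega,k)$ precedes it. A union bound shows that, except with probability $m^2\eta$, every class has either no high bidder or more than $m$ high bidders ahead of each of its markers.

On this event, the list of high bidders starts with some number $t\le f$ of steady bidders. They are followed either by nobody or by more than $m$ bidders of a single class $k$.

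Low bids and the terms $\eta$ in the rates contribute at most $2m\eta$ to the surplus. Deleting the low bidders can only increase the remaining part. If $f>0$, that part is at most
$$t/f+\max(k-t,0)/k\le1,$$
because $k\le g\le f$. If $f=0$, all high bidders among the top $m$ belong to one class $k$. They generate at most $k\cdot(1/k)=1$, however they are shuffled.

Off this event the remaining part is at most $m$. The expected surplus is therefore at most $1+2m\eta+m^3\eta$. Comparing with (4) and taking $\eta$ small proves both lower bounds. The exact values follow from Lemma 7. ∎

The bound in the unsatisfiable case used only the fact that high bidders appear in a fixed order. It therefore also holds when each score is an arbitrary bidder-specific function of her bid.

The theorem gives a computational reason to prefer the customized rank based rule of Iyengar and Kumar, which awards slot $j$ to the unassigned bidder with the largest $c_{ij}b_i$. By the usual greedy argument, that rule obtains at least half of the optimal surplus on every bid vector. Indeed, the optimal occupant of slot $j$ is either available when $j$ is filled or already holds a better slot. Charge $a_j$ to slot $j$ in the first case and to her slot in the second, so that each slot is charged at most twice. For $m\ge4$, no polynomial time choice of a rank vector has this guarantee unless P = NP, even when it is compared only with other rank vectors.

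## 6 Conclusion

Rank based auctions are simple to run, but in the worst case they are hard to tune. For revenue, the best polynomial time ratio has exponent $2$ in the number of bidders on arbitrary histories with fixed $m$, unless P = NP. It has exponent $1$ for one slot and independent finitely supported priors, under ETH. For surplus on arbitrary histories, trying the columns of the click-through rate matrix is optimal for up to four slots and optimal up to a constant factor in general, unless P = NP.

We have not determined the exact surplus threshold for unshuffled rules with $m\ge5$; the ratio of our two bounds tends to $1/\ln2$. We also leave open the complexity of surplus maximization under independent priors, and that of revenue maximization under regular priors.
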